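# Information Criteria with Deterministic Penalties for Gaussian Factor Analysis: A Sharp Exponential Bound on the Uniform Gap Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Morimoto, Hung and Huang gave unified gap conditions for information criteria computed from sample eigenvalues. We ask how weak a gap condition can be when the criterion uses the exact factor-analysis likelihood. The data are Gaussian, $p/n\to c\in(0,\infty)$, and the loadings and noise variances are arbitrary. The gap is the multiplicative distance from the covariance matrix to the models with fewer factors.

For each fixed $r$, every such criterion with a deterministic penalty needs a gap of order
$$\frac1r\left\{\frac{e^{2\sqrt c}}{(1+\sqrt c)^2}\right\}^{r}$$
to distinguish $r$ factors from none uniformly. This grows exponentially in $r$. For a fixed search range, a linear penalty attains this order, with constants depending only on $c$, while the order for AIC is $e^{cr}/r$.

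Other estimators can avoid this growth. We construct a computationally expensive one that is uniformly consistent at any fixed gap above $1+\sqrt c$, for up to $o(n)$ factors. That constant cannot be lowered.

## 1. Introduction

### 1.1. Background

In the Gaussian factor model, the observations are
$$x_1,\dots,x_n\overset{\rm iid}{\sim}N(\mu,\Sigma),\qquad \Sigma=BB^\top+D, \tag{1}$$
where $B$ is $p\times r$ and $D$ is positive and diagonal. The task is to select $r$ when $p/n\to c\in(0,\infty)$.

Morimoto, Hung and Huang [14], extending [4] and [12], treat AIC, BIC, GIC and the criteria of Bai and Ng [3] in one theorem. Each criterion is consistent when a method-dependent penalty separates the contribution of the weakest signal eigenvalue from that of the noise edge. These *gap conditions* depend on the distribution of the noise variances, but not on $r$. For white noise, tuning the penalty brings the required signal down to the phase transition $1+\sqrt c$ of [6]; see [11].

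None of these criteria fits $D$. The natural improvement is to penalize the exact likelihood of (1), as Akaike [1] proposed. The resulting criteria do not depend on the units of the variables, so unequal noise variances no longer matter. This article determines what gap they need.

### 1.2. Purpose and contributions

All results concern model (1) with $p/n\to c$.

- **The limit of the likelihood.** For fixed true and fitted numbers of factors, Theorem 1 reduces the maximized likelihood to a deterministic minimization. Weak, sparse and unbounded loadings are allowed, as are fitted noise variances near zero (Heywood cases).
- **A sharp exponential lower bound.** Theorem 2 gives, for fixed $r$ and a fixed search range, the order of the gap needed for uniform consistency. Its lower bound covers every deterministic penalty, including those tuned to the noise edge.
- **The optimal gap.** Theorem 3 shows that the threshold over all estimators is $1+\sqrt c$, for arbitrary loadings and up to $o(n)$ factors.

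The closest work on the exact likelihood concerns other regimes. Bai and Li [2] study its maximizer for a known number of pervasive factors. Nguyen and Hirose [15] prove consistency of BIC for fixed $p$.

Fan, Guo and Zheng [9] obtain the threshold $1+\sqrt c$ for the eigenvalues of the population correlation matrix. Our gap condition is weaker than theirs (Section 2.3). The impossibility half of Theorem 3 follows directly from Onatski, Moreira and Hallin [16], so only its constructive half is new. Farnè [10] also measures a factor by the distance to models with fewer factors, using a norm where we use a ratio.

### 1.3. Organization

Section 2 gives the random matrix background and defines the gap. Section 3 describes the criteria. Section 4 states the theorems, Section 5 evaluates their constants, and Section 6 concludes. Appendices A, B and C prove Theorems 1, 2 and 3.

### 1.4. Terms and notations

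Centering costs one degree of freedom, so we take $\mu=0$. Write $S=X^\top X$ with $X=Z\Sigma^{1/2}$, where $Z$ is $n\times p$ with independent $N(0,1/n)$ entries. Put $W=Z^\top Z$.

Eigenvalues are listed in decreasing order. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. The set of positive diagonal matrices is $\mathcal D$. We abbreviate "with probability tending to one" to *whp*. Finally,
$$g(u)=u-1-\ln u,\qquad g_+(u)=g(u\vee1).$$

## 2. RMT fundamentals and the concept of gap

### 2.1. Review of RMT

Put
$$\lambda_b=1+\sqrt c,\qquad b=\lambda_b^2,\qquad \psi(\lambda)=\lambda+\frac{c\lambda}{\lambda-1},\qquad \Psi(\lambda)=\psi(\lambda\vee\lambda_b).$$
Let $g_*=g(\lambda_b)=\sqrt c-\ln(1+\sqrt c)$. Then $g(b)=c+2g_*<2c$. We use three known results.

**(R1)** The empirical spectral distribution of $ZZ^\top$ converges to a law $\underline F$ with right edge $b$, and $\|W\|\to b$. For $z>b$, $\int(z-t)^{-1}d\underline F(t)=1/\psi^{-1}(z)$, where $\psi^{-1}(z)>\lambda_b$. See [5].

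**(R2)** Let an $n\times d$ matrix have independent $N(0,1/n)$ entries. Except with probability $2e^{-nt^2/2}$, its singular values lie within $\sqrt{d/n}+t$ of $1$. See [8, Theorem II.13].

**(R3)** Fix $m\ge1$ and $1<\theta<\lambda_b$, and let $U$ be a uniformly distributed $p\times m$ orthonormal frame. The law of a sample from $N(0,I+(\theta-1)UU^\top)$, averaged over $U$, is contiguous to that of a sample from $N(0,I)$. This is proved in [16] for the sample eigenvalues. It transfers to the sample because the likelihood ratio depends only on those eigenvalues.

### 2.2. Definition of the gap

Let $\mathcal M_k=\{BB^\top+D: B\in\mathbb R^{p\times k},\ D\in\mathcal D\}$. The number of factors of $\Sigma$ is $r(\Sigma)=\min\{k:\Sigma\in\mathcal M_k\}$.

For $D\in\mathcal D$, let $\lambda_j[D]$ be the $j$th eigenvalue of $D^{-1}\Sigma$. Then $\Sigma\in\mathcal M_{r-1}$ exactly when $\lambda_r[D]=\lambda_p[D]$ for some $D$. For $r=r(\Sigma)\ge1$, define
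$$\operatorname{gap}(\Sigma)=\inf_{D\in\mathcal D}\frac{\lambda_r[D]}{\lambda_p[D]}
=\inf\{K:\ \Sigma'\preceq\Sigma\preceq K\Sigma'\text{ for some }\Sigma'\in\mathcal M_{r-1}\}. \tag{2}$$
To see the equality, scale $D$ so that $\lambda_p[D]=1$ and keep the leading $r-1$ components of $D^{-1/2}\Sigma D^{-1/2}-I$. Conversely, use the diagonal matrix in a representation of $\Sigma'$.

Put $\mathcal P_r(K)=\{\Sigma:r(\Sigma)=r,\ \operatorname{gap}(\Sigma)\ge K\}$. An estimator is *consistent on* a class $\mathcal P$ if
$$\sup_{\Sigma\in\mathcal P}\mathbb P_\Sigma\{\hat r\ne r(\Sigma)\}\to0.$$

### 2.3. Relationship between the gap and the signal eigenvalue

Let $\Sigma=I+BB^\top$ with $\operatorname{rank}B=r$. Let $\delta$ be the largest diagonal entry of the projection onto the range of $B$. If $D\preceq\Sigma$, then $1/d_j\ge(\Sigma^{-1})_{jj}\ge1-\delta$. Hence, whenever $(1-\delta)\lambda_r(\Sigma)>1$, we have $r(\Sigma)=r$ and
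$$(1-\delta)\lambda_r(\Sigma)\le\operatorname{gap}(\Sigma)\le\lambda_r(\Sigma). \tag{3}$$
For white noise and delocalized loadings, the gap is therefore asymptotically the signal eigenvalue of [14].

In general, $D\preceq\Sigma$ implies $d_j\le\Sigma_{jj}$. So the gap is at least the $r$th eigenvalue of the correlation matrix, which is the signal strength used in [9].

## 3. Review of information criterion-based estimators

The estimators in [14] depend only on the eigenvalues of $S$. These have the same law under $\Sigma$ as under the diagonal matrix with the same spectrum. No such estimator is consistent on $\mathcal D\cup\mathcal P_r(K)$, however large $K$ is. In [14] this ambiguity is removed by a condition on the noise variances.

The exact-likelihood criteria are defined by
$$L(\Sigma')=\ln\det\Sigma'+\operatorname{tr}(\Sigma'^{-1}S),\qquad \hat L_k=\inf_{\Sigma'\in\mathcal M_k}L(\Sigma'),$$
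$$\hat r=\operatorname*{argmin}_{0\le k\le q}\{\hat L_k+\operatorname{pen}_n(k)\}, \tag{4}$$
where the smallest minimizer is taken. For fixed $q$, AIC and BIC satisfy
$$\operatorname{pen}_n(k)-\operatorname{pen}_n(0)=k\beta_n+o(1),\qquad k\le q, \tag{5}$$
with $\beta_n=2c$ and $\beta_n=(p/n)\ln n$, respectively.

For fixed $D$, diagonalizing $D^{-1/2}SD^{-1/2}$ gives the classical profile formula
$$\min_{B'\in\mathbb R^{p\times k}}L(B'B'^\top+D)=L(D)-\sum_{j\le k}g_+\big(\lambda_j(D^{-1}S)\big). \tag{6}$$

## 4. Main results: the sharp gap conditions

Define $h(\lambda)=g(\lambda)+g(b)-g(\Psi(\lambda))$, that is,
$$h(\lambda)=\begin{cases}g(\lambda),&\lambda\le\lambda_b,\\[2pt] 2g_*-g\!\left(1+\dfrac{c}{\lambda-1}\right),&\lambda>\lambda_b.\end{cases}$$
Thus $0\le h\le g$, and $h$ increases from $g_*$ to $2g_*$ on $[\lambda_b,\infty)$. Put
$$\mathcal E_k(D)=\sum_{j\le k}h(\lambda_j[D])+\sum_{j>k}g(\lambda_j[D]),\qquad E_k=\inf_{D\in\mathcal D}\mathcal E_k(D).$$
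If $\Sigma\in\mathcal M_r$ and $k\ge r$, the true $D$ gives $E_k\le2rg_*$.

**Theorem 1 (Limit of the likelihood).** *Fix $r,k\ge0$, and take any sequence $\Sigma\in\mathcal M_r$. If $E_k\to\infty$, then $\hat L_k-L(\Sigma)\to\infty$ in probability. If $E_k$ is bounded, then*
$$\hat L_k=L(\Sigma)-c-kg(b)+E_k+o_P(1). \tag{7}$$
*In the bounded case, the following also holds whp for each $\varepsilon>0$. Whenever $\Sigma'=B'B'^\top+D\in\mathcal M_k$ has $L(\Sigma')\le\hat L_k+1/n$, some $D^*\in\mathcal D$ satisfies $\|D^{-1}D^*-I\|\le\varepsilon$ and $\mathcal E_k(D^*)\le E_k+\varepsilon$.*

Our example is a simple spiked model. Let $\Pi_r$ project onto the vectors that are supported on the first $r+1$ coordinates and sum to zero. Put
$$\Sigma_M=I+(M-1)\Pi_r. \tag{8}$$
It is classical that $r+1$ negatively correlated variables require $r$ factors; see [17].

**Theorem 2 (Gap condition for information criteria).** *There are positive constants $C_1,C_2,r_1$, depending only on $c$, such that the following holds for every fixed $r\ge1$.*

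*(a) Let the penalty in (4) be deterministic, and let $q\ge r$. Put*
$$\beta_n=g(b)\vee\frac{\operatorname{pen}_n(r)-\operatorname{pen}_n(0)}{r}.$$
*Then $\hat r$ is not consistent on $\{I\}\cup\mathcal P_r\big(C_1e^{r(\beta_n-c)}/r\big)$. If $r\ge r_1$, it already fails on the pair $\{I,\Sigma_M\}$ with $M=e^{r(\beta_n-c)}$, and $\Sigma_M\in\mathcal P_r(M/(r+1))$.*

*(b) Let $q\ge r$ be fixed. Suppose that (5) holds with $\beta_n$ bounded and $\liminf\beta_n>g(b)$. Then $\hat r$ is consistent on $\mathcal D\cup\mathcal P_r\big(C_2e^{r(\beta_n-c)}/r\big)$. For unbounded $\beta_n$, the same holds with $C_2$ depending on $c$ and $r$.*

**Theorem 3 (Gap condition for arbitrary estimators).**

*(a) For each fixed $K>1+\sqrt c$ and each sequence $q=o(n)$, some estimator is consistent on $\mathcal D\cup\bigcup_{1\le r\le q}\mathcal P_r(K)$.*

*(b) For fixed $K<1+\sqrt c$ and fixed $r\ge1$, no estimator is consistent on $\{I\}\cup\mathcal P_r(K)$.*

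The theorems have the following consequences.

- Since $g(b)-c=2g_*$, no deterministic penalty works below the order $e^{2rg_*}/r$. For fixed $q$, the choice $\beta_n=g(b)+1/q$ attains that order for all $1\le r\le q$.
- For fixed $r$ and $q$, the gap needed by exact-likelihood BIC has order $n^{rp/n}$. The BIC of [14] needs only a signal eigenvalue of order $\ln n$ in white noise.
- The correlation matrix of $\Sigma_M$ has norm at most $1+1/r$. For large $r$, the example is covered by Theorem 3 but fails the signal condition of [9].

Formula (7) explains the exponential growth. A fitted factor that follows the noise edge gains $c+2g_*$. The $r$ true factors of (8) together gain only about $rc+\ln M$, because they all describe one near-collinearity. The likelihood therefore prefers noise until $\ln M$ reaches about $2rg_*$.

## 5. Numerical comparison

The table evaluates the constants at the aspect ratios of Study I in [14]. The entries come from the formulas, not from simulation.

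| $c$ | Optimal gap $1+\sqrt c$ | Growth base $e^{2g_*}$, best penalty | Growth base $e^{c}$, AIC |
|---|---|---|---|
| 0.25 | 1.500 | 1.208 | 1.284 |
| 0.5 | 1.707 | 1.411 | 1.649 |
| 1 | 2.000 | 1.847 | 2.718 |
| 1.5 | 2.225 | 2.340 | 4.482 |

Take $c=1$ in (8). The AIC of [14] is consistent when $g(\psi(M))>2$, which holds for $M\ge3.1$ and every fixed $r$. For $r\ge r_1$, exact-likelihood AIC still fails at $M=e^r$.

## 6. Concluding discussions

The exact likelihood removes the noise variances from the gap condition, but makes the uniform gap exponential in the number of factors. No deterministic penalty repairs this, although a constant gap suffices statistically.

The lower bound is a worst-case statement, and its example has sparse loadings. It does not cover data-dependent penalties, such as an exact-likelihood version of GIC. Theorems 1 and 2 let $n\to\infty$ with $r$ fixed. The estimator of Theorem 3 searches over subsets of variables, and we do not know whether a polynomial-time estimator attains the same threshold.

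## Appendix A. Proof of Theorem 1

### A.1. Lemmas

Theorem 1 is invariant under rescaling the variables, so assume $\Sigma=I+BB^\top$. For $\Sigma'=B'B'^\top+D\in\mathcal M_k$, let $A=\Sigma^{1/2}\Sigma'^{-1}\Sigma^{1/2}$, with eigenvalues $a_1\ge\dots\ge a_p$. Then $A-D^{-1}$ has rank at most $\nu=k+2r$. Put
$$\mathcal K(\Sigma')=\operatorname{tr}g(A),\qquad \mathcal L(\Sigma')=L(\Sigma')-L(\Sigma)=\mathcal K(\Sigma')+\operatorname{tr}(A-I)(W-I).$$
Let $\mathcal K_k(D)$ and $\mathcal L_k(D)$ be the minima of these quantities over $B'$. Formula (6), with $\Sigma$ in place of $S$, gives
$$\mathcal E_k(D)=\mathcal K_k(D)+\sum_{j\le k}h(\lambda_j[D]\vee1). \tag{9}$$
Note that $h$ is a Lipschitz function of $\ln\lambda$. Elementary chi-square bounds give
$$\max_j|W_{jj}-1|=o_P(1),\qquad \sum_j(W_{jj}-1)^2=2c+o_P(1). \tag{10}$$

For a subspace $V$, let $W_V$ be the compression of $W$ to $V$. For an index set $J$, let $V_J$ be spanned by the columns of $B$ and the coordinate vectors $e_j$, $j\in J$.

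The first lemma is a uniform version of the finite-rank perturbation argument of [7].

**Lemma 1.** *Take a deterministic family of $e^{o(n)}$ subspaces $V$ of maximal dimension $o(n)$, and let $j_n=o(n)$. Uniformly over this family, $\|W_V-I\|=o_P(1)$. Uniformly also over positive definite $A_V$ and $j\le j_n$,*
$$\lambda_j\big(Z(A_V\oplus I_{V^\perp})Z^\top\big)=\Psi(\tilde\lambda_j)+o_P(1),$$
*where the $\tilde\lambda_j$ are the eigenvalues of $\tilde A\oplus I$ and $\tilde A=W_V^{1/2}A_VW_V^{1/2}$.*

*Proof.* The first claim follows from (R2) and a union bound.

Let $Z_V$ and $Z_\perp$ be the restrictions of $Z$ to $V$ and $V^\perp$. The matrix in question is $G+U\tilde AU^\top$, where $G=Z_\perp Z_\perp^\top$ and $U=Z_VW_V^{-1/2}$. The frame $U$ is uniform and independent of $G$. Also, $ZZ^\top-G$ is positive semidefinite of rank $o(n)$.

Condition on $G$, and apply concentration on the sphere to a $1/4$-net of the unit sphere of $V$. With (R1) and a union bound, this shows that for each fixed $\ell$,
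$$U^\top G^\ell U=\Big(\int t^\ell\,d\underline F\Big)I+o_P(1)$$
in operator norm, uniformly in $V$. There is no error for $\ell=0$.

Fix $\varepsilon>0$ and expand in powers of $1/z$. Uniformly for $z\ge b+\varepsilon$, we get $U^\top(z-G)^{-1}U=I/\psi^{-1}(z)+o_P(1)z^{-2}$. Hence
$$\{U^\top(z-G)^{-1}U\}^{-1}=\psi^{-1}(z)I+o_P(1).$$
For $z>\|G\|$, the number of eigenvalues of $G+U\tilde AU^\top$ above $z$ equals the number of positive eigenvalues of $\tilde A-\{U^\top(z-G)^{-1}U\}^{-1}$. Since $\Psi$ is nondecreasing and 1-Lipschitz, this proves the claim after both sides are replaced by their maxima with $b+\varepsilon$.

Finally, $\Psi\ge b$, and the $j$th eigenvalue is at least $\lambda_{j+\dim V}(ZZ^\top)=b-o_P(1)$. Let $\varepsilon\to0$. ∎

**Lemma 2.** *There is $C=C(c,k,r)$ such that, whp, every $\Sigma'\in\mathcal M_k$ satisfies*
$$\mathcal L(\Sigma')\ge g(a_p)+\tfrac12\sum_{i<p}g(a_i)-C.$$

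*Proof.* First suppose that $N$ is a diagonal matrix plus a matrix of rank at most a constant $\nu'$. Move the $\nu'$ diagonal entries of largest modulus into the low-rank part. By Weyl's inequality for singular values, the remaining diagonal matrix has Frobenius norm at most $\|N\|_F$. The low-rank part then has rank at most $2\nu'$ and Frobenius norm at most $2\|N\|_F$. By (R1) and (10), whp all such $N$ satisfy
$$|\operatorname{tr}N(W-I)|\le C(c,\nu')\|N\|_F. \tag{11}$$

Write $\mathcal K^\circ=\sum_{i<p}g(a_i)$. For a constant $m>\nu$ chosen below, let $J$ index the $m$ largest entries of $D^{-1}$. Put $t=1\vee\max_{j\notin J}d_j^{-1}$, and let $\Pi$ project onto $V_J^\perp$. Decompose
$$A-I=(I-\Pi)(A-I)(I-\Pi)+N.$$
By Lemma 1 and the inequality $u\le2g(u)+2$, the first term contributes $o_P(1)(1+\mathcal K^\circ)$ to $\operatorname{tr}(A-I)(W-I)$.

The matrix $\Pi$ differs from a coordinate projection by rank at most $r$. So (11) applies to $N$, with $\nu'$ independent of $m$.

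Since $\Sigma'^{-1}\preceq D^{-1}$, we have $\Pi A\Pi\preceq tI$. The unit eigenvectors $\phi_i$ of $A$ therefore satisfy $|\Pi\phi_i|^2\le t/(a_i\vee1)$. Using $(a-1)^2/(a\vee1)\le2g(a)$, we obtain
$$\|N\|_F^2\le2\sum_i(a_i-1)^2|\Pi\phi_i|^2\le2t(4\mathcal K^\circ+1).$$
For the term $i=p$ we used that either $a_p\le1$ or $g(a_p)\le\mathcal K^\circ$.

If $t>1$, then $A$ has at least $m-\nu$ eigenvalues of size at least $t$. In all cases, then, $t\le2+2\mathcal K^\circ/(m-\nu)$. For $m$ large enough, the bound in (11) is at most $\mathcal K^\circ/4+C$, which proves the lemma. ∎

**Lemma 3.** *Let $D_0\in\mathcal D$. Let $\Delta$ be diagonal and supported on $\{j:(D_0)_{jj}=1\}$, with $\|\Delta\|\le\varepsilon\le1/2$ and $\|\Delta\|_F\le R_0$. Put $D_t=(D_0^{-1}+t\Delta)^{-1}$ and $\Sigma_t=B'B'^\top+D_t\in\mathcal M_k$. If $\mathcal K(\Sigma_0)\wedge\mathcal K(\Sigma_1)\le R_0$ and $\|W\|\le b+1$, then*
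$$\mathcal L(\Sigma_1)-\mathcal L(\Sigma_0)=\tfrac12\|\Delta\|_F^2+\operatorname{tr}\Delta(W-I)+O(\varepsilon).$$
*The constant depends only on $R_0,c,k,r$. Taking $W=I$ gives the same statement for $\mathcal K$.*

*Proof.* Let $A_t$ correspond to $\Sigma_t$. Then
$$\dot A_t=\Sigma^{1/2}\Sigma_t^{-1}D_t\Delta D_t\Sigma_t^{-1}\Sigma^{1/2}.$$
Since $\pm D_t\Delta D_t\preceq2\varepsilon\Sigma_t$, we have $\pm\dot A_t\preceq2\varepsilon A_t$. So $A_t$ and $A_t^{-1}$ are bounded on $[0,1]$.

The matrix $\Sigma^{1/2}\Sigma_t^{-1}D_t-I$ has rank at most $k+r$. Thus $\dot A_t-\Delta$ has bounded rank and norm $O(\varepsilon)$. Likewise, $A_t^{-1}-D_t$ has bounded rank, and its compression to the support of $\Delta$ has bounded norm. Therefore
$$\frac{d}{dt}\mathcal L(\Sigma_t)=\operatorname{tr}\dot A_t(W-A_t^{-1})=\operatorname{tr}\Delta(W-D_t)+O(\varepsilon)=\operatorname{tr}\Delta(W-I)+t\|\Delta\|_F^2+O(\varepsilon).$$
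Integrate over $[0,1]$. ∎

### A.2. Proof of the theorem

**Step 1: finitely many altered variances.** Fix $m$ and $R_0$. Suppose that $J=\{j:d_j\ne1\}$ has at most $m$ elements and that $\mathcal K_k(D)\le R_0$. Then $\Sigma^{1/2}D^{-1}\Sigma^{1/2}=A_V\oplus I$ with $V=V_J$. In the notation of Lemma 1,
$$\mathcal L(D)=\operatorname{tr}g(\tilde A)-\operatorname{tr}g(W_V).$$
Since $g_+$ is 1-Lipschitz, (6) and Lemma 1 give
$$\mathcal L_k(D)=\sum_{j\le k}h(\tilde\lambda_j)+\sum_{j>k}g(\tilde\lambda_j)-kg(b)+o_P(1).$$
We have $\tilde\lambda_j/\lambda_j[D]\to1$ uniformly. Only boundedly many of these eigenvalues differ from $1$, and those with $j>k$ are bounded. Hence, uniformly over such $D$,
$$\mathcal L_k(D)=\mathcal E_k(D)-kg(b)+o_P(1). \tag{12}$$

**Step 2: truncation.** Suppose that $\mathcal K(B'B'^\top+D)$ is bounded. Then $\|A-I\|_F$ is bounded. By Weyl's inequality, the entries of $D^{-1}-I$, apart from the $\nu$ largest in modulus, have a bounded sum of squares.

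Let $\Delta$ keep the entries of $D^{-1}-I$ of modulus at most $\varepsilon$, and put $D^\varepsilon=(D^{-1}-\Delta)^{-1}$. Then $\|\Delta\|_F$ is bounded, and $D^\varepsilon$ has $O(\varepsilon^{-2})$ entries different from $1$. Lemma 3 gives
$$\mathcal K_k(D^\varepsilon)\le\mathcal K(B'B'^\top+D)+O(\varepsilon). \tag{13}$$

**Step 3: lower bound.** Suppose that $\mathcal L(\Sigma')\le R_0$. Lemma 2 bounds $\mathcal K(\Sigma')$, so Step 2 applies. By (10),
$$\tfrac12\|\Delta\|_F^2+\operatorname{tr}\Delta(W-I)\ge-c-o_P(1).$$
Lemma 3 and (12) now give, uniformly over such $\Sigma'$,
$$\mathcal L(\Sigma')\ge\mathcal E_k(D^\varepsilon)-kg(b)-c-O(\varepsilon)-o_P(1). \tag{14}$$
This proves the assertion for $E_k\to\infty$, and the lower bound in (7).

**Step 4: upper bound.** Let $E_k$ be bounded, and choose $D$ with $\mathcal E_k(D)\le E_k+\varepsilon$. Apply Step 2 with the $B'$ that attains $\mathcal K_k(D)$. Since $\lambda_j[D^\varepsilon]/\lambda_j[D]=1+O(\varepsilon)$, (9) and (13) give $\mathcal E_k(D^\varepsilon)\le E_k+O(\varepsilon)$.

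Next take the $B'$ that attains $\mathcal L_k(D^\varepsilon)$. By (12) and Lemma 2, $\mathcal K(B'B'^\top+D^\varepsilon)$ is bounded whp. Apply Lemma 3 with $D_0=D^\varepsilon$ and $\Delta_{jj}=1-W_{jj}$ on $\{j:d_j^\varepsilon=1\}$. By (10), this lowers $\mathcal L$ by $c+o_P(1)$, which proves (7).

The last assertion of the theorem follows from (7) and (14), with $D^*=D^{\varepsilon'}$ for small enough $\varepsilon'$. ∎

## Appendix B. Proof of Theorem 2

### B.1. Lemmas

In this appendix, $m=r+1$. Both (2) and (4) are scale invariant, so we may replace $\Sigma_M$ by its correlation matrix $R\oplus I$. With $w=m^{-1/2}(1,\dots,1)^\top$,
$$R=\alpha(I-ww^\top)+\frac{\alpha}{M}ww^\top,\qquad \alpha=\frac{m}{r+1/M}\in\Big[1,1+\frac1r\Big].$$
Put $\delta_0=-\ln\det R=\ln M-m\ln\alpha$. Since $\ln\alpha\ge1-1/\alpha$,
$$\delta_0\le\ln M-1+1/M,\qquad\text{and}\qquad \sum_jg(\lambda_j[D])=\delta_0+\sum_jg(1/d_j). \tag{15}$$

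**Lemma 4.** *If $M>m$, then $\Sigma_M\in\mathcal P_r(M/m)$. If $r\ge r_1(c)$ and $M\ge e^{2rg_*}$, then every $D$ with $\lambda_1[D]>\lambda_b$ satisfies*
$$\mathcal E_r(D)\ge\min\{\delta_0+g_*/2,\ 2rg_*-1/2\}.$$
*In that case, $E_r\ge\min\{\delta_0,\,2rg_*-1/2\}$.*

*Proof.* Write the first $m$ entries of $D$ as $\alpha y_i$, with $y_1\le\dots\le y_m$ and mean $\bar y$. Let $\mu_1\ge\dots\ge\mu_m$ be the eigenvalues of the corresponding block of $D^{-1}\Sigma$. Rank-one interlacing and the test vector $w$ give
$$\mu_i\ge1/y_{i+1}\quad(i\le r),\qquad \mu_m\le1/(M\bar y).$$
Thus $\lambda_r[D]/\lambda_p[D]\ge\mu_r/\mu_m\ge M/m$, which proves the first claim.

For the second claim, use $\mathcal E_r(D)\ge\sum_jh(\lambda_j[D])$. Let $s$ be the number of $\mu_i$ above $\lambda_b$.

*Case $s=0$.* The block contributes at least $\delta_0$. Some other eigenvalue contributes at least $g_*$.

*Case $1\le s\le r-1$.* Let $l=r-s$, and let $y$ be the mean of the $l$ numbers $y_{s+2},\dots,y_m$. Then $\bar y\ge ly/m$. The function $y\mapsto g_+(1/y)$ is convex, and $g(u)\ge-\ln u-1$. So the block contributes at least
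$$sg_*+l\,g_+(1/y)+\ln(Mly/m)-1.$$
The inequality $g(e^v)\ge v^2/2$ for $v\ge0$ gives $l\,g_+(1/y)+\ln y\ge-1/(2l)$. By (15), the contribution is at least
$$\delta_0+sg_*-\Big\{\ln\frac ml+\frac1{2l}+\frac1M\Big\}.$$
The first two terms in braces sum to at most $5s/r$ when $s\le r/2$, and to at most $2s(1+\ln m)/r$ otherwise. For large $r$, the braces are thus at most $sg_*/2$.

*Case $s\ge r$.* If $\mu_r\ge r$, the block contributes at least $rh(r)\ge2rg_*-rc^2/\{2(r-1)^2\}$. Otherwise $\mu_m<rm/M<1$, and it contributes at least $rg_*+\ln\{M/(rm)\}-1$. Both bounds suffice for large $r$.

Finally, if $\lambda_1[D]\le\lambda_b$, then $\mathcal E_r(D)\ge\delta_0$ by (15). ∎

Enlarge $r_1$ so that $1/r<\sqrt c$ and $e^{2rg_*}>4rm$ for all $r\ge r_1$. Write $T(X)=\hat L_0-\hat L_r$.

When $M$ is close to $e^{2rg_*}$, the statistic $T$ has the same limit as under $\Sigma=I$. This alone does not rule out a finely tuned penalty. The next lemma does.

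**Lemma 5.** *Let $r\ge r_1$ and $M\to e^{2rg_*}$. If $t_n$ is deterministic and $\mathbb P_I(T>t_n)\to0$, then $\limsup\mathbb P_{\Sigma_M}(T>t_n)<1$.*

*Proof.* We couple $X$ to a sample $X'$ whose law is contiguous to the null, in such a way that $T(X')\ge T(X)$ with probability bounded away from zero. The lemma follows from this.

**Step 1: a dual formula.** Let $P$ range over the positive semidefinite $n\times n$ matrices with rank at most $r$ and $\|P\|<1$. Since $g_+(u)=\max_{0\le a<1}\{au+\ln(1-a)\}$, formula (6) gives
$$\hat L_r=\inf_{D,P}\Big\{\sum_j\Big(\ln d_j+\frac{X_j^\top(I-P)X_j}{d_j}\Big)-\ln\det(I-P)\Big\},$$
where the $X_j$ are the columns of $X$. For given $P$, the best choice is $d_j=X_j^\top(I-P)X_j$. Hence $T(X)=\sup_P\Phi_X(P)$, where
$$\Phi_X(P)=\ln\det(I-P)+\sum_j\ell_P(X_j),\qquad \ell_P(x)=-\ln\Big(1-\frac{x^\top Px}{|x|^2}\Big)\ge0.$$
Up to the weight on the determinant, this is the angular Gaussian likelihood of [18].

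Choose $P$ with $\Phi_X(P)\ge T(X)-1/n$, and put $\pi_j=X_j^\top PX_j$. Eventually $\delta_0\le2rg_*-3/4$. By Lemma 4 and (15), $E_r=\delta_0$, and $\mathcal E_r(D)-E_r\to0$ forces $\|D-I\|\to0$. The last part of Theorem 1 therefore gives $\max_j|X_j^\top(I-P)X_j-1|=o_P(1)$. It follows that
$$\max_j\big||X_j|^2-1\big|=o_P(1),\qquad \max_j\pi_j=o_P(1),\qquad \sum_j\pi_j\le r\|X\|^2\le C\ \text{ whp}. \tag{16}$$

**Step 2: the coupling.** Write $X=(YR^{1/2},Z_1)$, where $Y$ and $Z_1$ are the first $m$ and last $p-m$ columns of $Z$. Fix $\theta\in(1+1/r,\lambda_b)$. Let $U$ be an independent uniform $(p-m)\times m$ frame, with rows $u_j^\top$ indexed by $j>m$. Set
$$\Theta=\sqrt\theta\,Y-Z_1U,\qquad X'=(Z_1U,\ Z_1+\Theta U^\top).$$
Given $U$, this is a Gaussian sample with covariance $I_m\oplus\{I+(\theta-1)UU^\top\}$. By (R3), its law is contiguous to the null.

**Step 3: comparison at the same $P$.** Fix $\eta>0$ with $(1-\eta)^2\theta>(1+2\eta)(1+1/r)$. If $\big||z|-1\big|$, $|v|$ and $z^\top Pz$ are small enough, then
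$$\ell_P(z+v)\ge\ell_P(z)+\nabla\ell_P(z)^\top v+(1-\eta)v^\top Pv-C_\eta(z^\top Pz)|v|^2. \tag{17}$$
To verify this, let $f$ and $f'$ be the values of $x^\top Px/|x|^2$ at $z$ and $z+v$. Put $\xi=(Pz-fz)^\top v$. Then
$$f'-f=\frac{2\xi+v^\top Pv-f|v|^2}{|z+v|^2},\qquad \nabla\ell_P(z)=\frac{2(Pz-fz)}{(1-f)|z|^2}.$$
Convexity gives $\ell_P(z+v)-\ell_P(z)\ge(f'-f)/(1-f)$. Replacing $|z+v|^2$ by $|z|^2$ under $2\xi$ costs $O(|\xi||v|)$. The bound $|z^\top Pv|\le(z^\top Pz)^{1/2}(v^\top Pv)^{1/2}$ and Young's inequality absorb this cost and prove (17).

Apply (17) with $z=X_j$ and $v=\Theta u_j$ for $j>m$. This is allowed by (16), because $\|\Theta\|$ is bounded whp and $\max_j|u_j|=o_P(1)$. The quadratic terms satisfy
$$\sum_{j>m}u_j^\top\Theta^\top P\Theta u_j\ge(1-\eta)\theta\operatorname{tr}Y^\top PY-\eta^{-1}\operatorname{tr}U^\top Z_1^\top PZ_1U.$$
The first $m$ columns of $X'$ contribute a nonnegative amount to $\Phi_{X'}(P)$. Those of $X$ contribute
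$$\tau=\sum_{j\le m}\ell_P(X_j)\le(1+o_P(1))\,\alpha\operatorname{tr}Y^\top PY.$$
Let $\Gamma$ have columns $\nabla\ell_P(X_j)$, $j>m$. Combining these bounds, whp
$$\Phi_{X'}(P)-\Phi_X(P)\ge\eta\tau+\sqrt\theta\operatorname{tr}(U^\top\Gamma^\top Y)-\Xi, \tag{18}$$
where
$$\Xi=|\operatorname{tr}U^\top\Gamma^\top Z_1U|+C\operatorname{tr}U^\top Z_1^\top PZ_1U+C\sum_{j>m}\pi_j|u_j|^2.$$

The matrix $\Gamma$ is the sum of a bounded matrix of rank at most $r$ and a matrix whose column norms are $O(\pi_j)$. So $\|\Gamma\|_1\le C$ whp. Also, $\mathbb E|\operatorname{tr}U^\top NU|\le m\|N\|_1/(p-m)$ for any fixed $N$. Thus $\mathbb E(\Xi\mid X)\le C_0/n$ whp, for a constant $C_0$.

Given $X$, the middle term of (18) is odd in $U$, so it is nonnegative with probability at least $1/2$. Markov's inequality gives $\Xi\le4C_0/n$ with probability at least $3/4$. Therefore
$$\mathbb P\{T(X')\ge T(X)\}\ge\tfrac14\,\mathbb P\{n\eta\tau\ge4C_0+1\}-o(1). \tag{19}$$

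**Step 4: $n\tau$ is large with positive probability.** Choose $P_0$, depending only on $Z_1$, with $\Phi_{Z_1}(P_0)\ge T(Z_1)-1/n$. Then
$$\Phi_{Z_1}(P)+\tau=\Phi_X(P)\ge\Phi_X(P_0)-\frac1n\ge\Phi_{Z_1}(P)+\ell_{P_0}(X_1)-\frac2n.$$
By Theorem 1, $T(Z_1)\to rg(b)>0$. On the other hand, $\Phi_{Z_1}(P_0)\le C\|P_0\|$ whp if $\|P_0\|\le1/2$. So $\|P_0\|$ is bounded away from zero whp.

Let $\phi$ be a leading unit eigenvector of $P_0$. Then
$$n\tau\ge\|P_0\|\,\frac{n(\phi^\top X_1)^2}{|X_1|^2}-2.$$
Since $\phi$ is independent of $X_1$, the fraction converges in law to $\chi_1^2$. The right side of (19) thus has a positive lower limit. ∎

**Lemma 6.** *Let $r(\Sigma)=r\ge1$, $K=\operatorname{gap}(\Sigma)$ and $p\ge r+2$.*

*(i) For $k<r$, $K\le C(c)\,(e^{E_k/2}+e^{E_k}/r)$.*

*(ii) If $K\ge(1+r\sqrt c)e^{rg_*+1}$, then $E_k=E_r$ for $r<k<p$.*

*Proof.* (i) Fix $D$, and rescale the variables so that $D=I$. Put $v=\mathcal E_k(I)$. Let $s$ count the indices $j\le k$ with $\lambda_j>\lambda_b$. Then
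$$v\ge sg_*+g(\lambda_{s+1})+g(\lambda_{p-1})+g(\lambda_p).$$
Let $\Omega=\Sigma^{-1}$ have eigenvalues $\omega_1\ge\omega_2\ge\cdots$ and leading unit eigenvector $\phi$. The bounds $g(u)\ge|\ln u|-1$ and $g(u)\ge2\ln u-2$ give
$$\lambda_{s+1}\omega_1\le e^{v+2-sg_*},\qquad (\lambda_{s+1}\omega_2)^2\le\lambda_{s+1}^2\omega_1\omega_2\le e^{v+4}. \tag{20}$$

Since $\Sigma\in\mathcal M_r$, there is a diagonal $\Lambda$ such that $\Lambda-\Omega$ is positive semidefinite of rank at most $r$. Let $J$ index the $r+1$ largest entries of $\Lambda$. By Weyl's inequality, the other entries are at most $\omega_2$. As $\omega_1\phi\phi^\top\preceq\Lambda$, it follows that $\omega_1\sum_{j\notin J}\phi_j^2\le\omega_2$.

Delete the $r-1-s$ coordinates in $J$ with the largest $\phi_j^2$. Because $\Omega\preceq\omega_2I+\omega_1\phi\phi^\top$, the remaining principal submatrix has norm at most $2\omega_2+\omega_1(s+2)/(r+1)$. By interlacing, its $(p-r+1)$th eigenvalue is at least $1/\lambda_{s+1}$.

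Deleting coordinates of $\Omega$ is a limit of diagonal rescalings. So (2) gives
$$K\le\lambda_{s+1}\Big(2\omega_2+\omega_1\frac{s+2}{r+1}\Big).$$
Now use (20) and $\sup_s(s+2)e^{-sg_*}<\infty$.

(ii) We have $E_k\le E_r\le2rg_*$. If $\lambda_{r+1}[D]\le\lambda_b$, then $\mathcal E_k(D)=\mathcal E_r(D)$. Otherwise
$$\mathcal E_k(D)\ge rh(\lambda_r[D])+g_*+g(\lambda_p[D]).$$
If $\lambda_r[D]\ge1+r\sqrt c$, convexity of $g$ gives $h(\lambda_r[D])\ge2g_*-g_*/r$. If not, then $h(\lambda_r[D])\ge g_*$ and $g(\lambda_p[D])\ge\ln(K/\lambda_r[D])-1\ge rg_*$. In both cases, $\mathcal E_k(D)\ge2rg_*\ge E_r$. ∎

### B.2. Proof of the theorem

**(a)** Put $t_n=\operatorname{pen}_n(r)-\operatorname{pen}_n(0)$. Consistency on $\{I,\Sigma_M\}$ would imply
$$\mathbb P_I(T>t_n)\to0,\qquad \mathbb P_{\Sigma_M}(T>t_n)\to1. \tag{21}$$
Since $\hat L_0=p+\sum_j\ln S_{jj}$, (10) gives $\hat L_0=L(\Sigma)-c+\delta_0+o_P(1)$ under $\Sigma=R\oplus I$, even for unbounded $M$. Together with (7), this yields
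$$T=rg(b)+\delta_0-E_r+o_P(1). \tag{22}$$

Let $r\ge r_1$ and $M=e^{r(\beta_n-c)}\ge e^{2rg_*}$. Pass to a subsequence on which $\beta_n\to\beta\in[g(b),\infty]$. If $\beta=g(b)$, Lemma 5 contradicts (21). If $\beta>g(b)$, then eventually $t_n=r\beta_n$. In that case (15), (22) and Lemma 4 give
$$T\le\max\{rg(b),\ t_n-1/2+1/M\}+o_P(1),$$
which again contradicts (21). This proves (a) for $r\ge r_1$, with any $C_1\le1/2$.

For $r<r_1$, take instead $M=e^{r(\beta_n-g(b))-1}$. Choose $C_1$ so that $C_1e^{r(\beta_n-c)}/r\le M/m$ for all such $r$. Along a subsequence with $M\le m$, the class contains every matrix with $r$ factors, and Theorem 3(b) applies. Along a subsequence with $M>m$, we have $t_n=r\beta_n$, and (22) gives $T\le t_n-1+o_P(1)$. This contradicts (21).

**(b)** Take any sequence from the class. Pass to a subsequence on which each $E_k$ is bounded or tends to infinity. For bounded $E_k$, Theorem 1 shows that the criterion equals
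$$E_k+k\{\beta_n-g(b)\}+o_P(1),$$
up to a term that does not depend on $k$. If $\Sigma\in\mathcal D$, then every $E_k$ is zero, so $\hat r=0$ whp.

Otherwise, the value at $k=r$ is at most $r(\beta_n-c)+o_P(1)$. For large $C_2$, Lemma 6(ii) applies and excludes every $k>r$.

Let $k<r$ and let $\beta_n$ be bounded. Put $v=r(\beta_n-c)+1$. Since $v\ge2rg_*$, we have $e^{v/2}\le C(c)e^v/r$. For large $C_2$, Lemma 6(i) then forces $E_k\ge v$. By Theorem 1, $k$ is excluded.

For unbounded $\beta_n$, use Lemma 2 instead. Every $\Sigma'\in\mathcal M_k$ with $k<r$ has $a_1/a_p\ge\operatorname{gap}(\Sigma)$ by (2). Hence, whp,
$$\hat L_k-\hat L_r\ge\hat L_k-L(\Sigma)\ge\ln\operatorname{gap}(\Sigma)-C(c,r).$$
This exceeds $r\beta_n+1$ when $C_2(c,r)$ is large. ∎

## Appendix C. Proof of Theorem 3

**(b)** Choose $\theta\in(K\vee1,\lambda_b)$ and a uniform $p\times r$ frame $U$. By (3), $I+(\theta-1)UU^\top\in\mathcal P_r(K)$ whp. By (R3), an estimator that returns $0$ whp under $I$ also does so under this mixture.

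**(a)** Let $\Sigma=BB^\top+D_0$ be any sequence from the class, with $r=r(\Sigma)$. We may assume $q\ge1$.

Fix $\zeta\in(b,\psi(K))$. Put $c'=c/(1-\varepsilon)$, and choose $\varepsilon\in(0,1)$ so small that $K>1+\sqrt{c'}$ and
$$(1+\varepsilon)^2(1+\sqrt{c'})^2<\zeta<\frac{K+c'K/(K-1)}{1+(K+2)\varepsilon}. \tag{23}$$
Let $S_0$ be the sample covariance matrix of the first $\lfloor\varepsilon n\rfloor$ observations, and $S'$ that of the rest. Constants below depend only on $c$ and $\varepsilon$.

**Step 1: a pilot estimate.** Put $C_0=2(1+\sqrt{c/\varepsilon})^2$. Call a representation $\Sigma'=B'B'^\top+D'\in\mathcal M_q$ *acceptable* if $S_0\preceq C_0\Sigma'$ and
$$(1+\varepsilon)^{-1/2}\le\frac{u^\top S_0u}{u^\top\Sigma'u}\le(1+\varepsilon)^{1/2}$$
for every nonzero $u$ in the span of the columns of $D'^{-1}B'$ and any $4q$ coordinate vectors. By (R2) and a union bound, the true representation is acceptable whp. Let $\hat\Sigma=\hat B\hat B^\top+\hat D$ be any acceptable representation.

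Suppose that $\hat d_j>(1+\varepsilon)d_{0,j}$ on $2q+1$ coordinates. Some nonzero $u$ supported there has $B^\top u=0$ and $\hat B^\top u=0$, which contradicts acceptability. By symmetry, the ratio $\hat d_j/d_{0,j}$ lies in $[(1+\varepsilon)^{-1},1+\varepsilon]$ outside a set $J_0$ with $|J_0|\le4q$.

Write $\|u\|_N^2=u^\top Nu$. Decompose any $u$ as $v+w$, where $v$ is its $D_0$-orthogonal projection onto the span of $D_0^{-1}B$ and $\{e_j:j\in J_0\}$. Then $B^\top w=0$, so
$$\|w\|_\Sigma=\|w\|_{D_0}\le\|u_{J_0^c}\|_{D_0}\le2\|u\|_{\hat\Sigma},$$
$$\|v\|_\Sigma\le2\|v\|_{S_0}\le2\sqrt{C_0}\,(\|u\|_{\hat\Sigma}+\|w\|_\Sigma).$$
Exchanging the two representations gives the reverse bound. Thus, for a known constant $C$, whp
$$C^{-1}\hat\Sigma\preceq\Sigma\preceq C\hat\Sigma. \tag{24}$$
From now on we condition on a pilot sample for which these conclusions hold.

**Step 2: candidate noise variances.** Put $\eta=\varepsilon/C$. Consider the matrices $D\in\mathcal D$ with $D\preceq C\hat\Sigma$ that agree with $\hat D/(1+\varepsilon)$ outside some $4q$ coordinates. In the norm $\|\hat\Sigma^{-1/2}(\cdot)\hat\Sigma^{-1/2}\|$, this set has an $\eta$-net $\mathcal N$ of size at most $\binom p{4q}(1+2C/\eta)^{4q}=e^{o(n)}$.

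The set contains the matrix equal to $D_0$ on $J_0$ and to $\hat D/(1+\varepsilon)$ elsewhere. A nearest net point $D^\circ$ to that matrix satisfies
$$D^\circ\preceq(1+\varepsilon)\Sigma,\qquad D^\circ+\eta\hat\Sigma\succeq(1+\varepsilon)^{-2}D_0. \tag{25}$$

**Step 3: discarding candidates that are too large.** For $D\in\mathcal N$, put
$$N=\hat\Sigma^{-1/2}\{(1+\varepsilon)\Sigma-D\}\hat\Sigma^{-1/2},\qquad Q=I-\frac{N}{2C}.$$
By (24), $\|N\|\le2C$ and $0\preceq Q\preceq2I$. Let $\Pi_J$ project onto the span of $\{\hat\Sigma^{-1/2}e_j:j\in J\}$. If $D\preceq(1+\varepsilon)\Sigma$, then $\|\Pi_JQ^d\Pi_J\|\le1$ for all $J$ and $d$.

Suppose instead that $D\not\preceq(1+2\varepsilon)\Sigma$. Then $N$ has a unit eigenvector $y$ with eigenvalue at most $-\eta$. We have $d_j\le d_{0,j}$ outside a set $J$ of size at most $8q$, so $N$ is nonnegative on the kernel of $\Pi_J$. With $y_1=\Pi_Jy$ and $y_2=y-y_1$,
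$$0\le y_2^\top Ny_2\le-\eta|y_2|^2+2C|y_1||y_2|.$$
Thus $|y_1|^2\ge\eta^2/(\eta^2+4C^2)$. For a large enough constant $d$, this gives $\|\Pi_JQ^d\Pi_J\|\ge3$.

We estimate $Q^d$ by a product of independent factors, in the spirit of the moment estimators of [13]. Split the non-pilot observations into $d$ blocks of nearly equal size. Define $Q_i$ like $Q$, with $\Sigma$ replaced by the sample covariance matrix of block $i$. Then
$$\Pi_J(Q_1\cdots Q_d-Q^d)\Pi_J=\sum_{i=1}^d\Pi_JQ^{i-1}(Q_i-Q)Q_{i+1}\cdots Q_d\Pi_J.$$
The $Q_i$ are bounded whp, uniformly in $D$. In the $i$th term, $Q_i-Q$ stands between two matrices of rank at most $8q$ that are independent of block $i$. By (R2), (24) and a union bound over the $e^{o(n)}$ pairs $(D,J)$, the sum is uniformly $o_P(1)$.

*Retain* $D$ if $\max_{|J|\le8q}\|\Pi_JQ_1\cdots Q_d\Pi_J\|\le2$. Then, whp, $D^\circ$ is retained and every retained $D$ satisfies $D\preceq(1+2\varepsilon)\Sigma$.

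**Step 4: counting.** Define
$$\tilde r=\min_{D\text{ retained}}\#\big\{j:\lambda_j\big((D+\eta\hat\Sigma)^{-1}S'\big)>\zeta\big\},$$
with $\tilde r=0$ if nothing is acceptable or retained.

Restrict to the subspace $B^\top u=0$ and use (25) and (R2). The $(r+1)$th eigenvalue for $D^\circ$ is then at most $(1+\varepsilon)^2(1+\sqrt{c'})^2+o_P(1)$. By (23), $\tilde r\le r$ whp.

Now let $r\ge1$, and let $D\in\mathcal N$ satisfy $D\preceq(1+2\varepsilon)\Sigma$. The gap condition gives $\lambda_r[D]\ge K/(1+2\varepsilon)$. Since $\eta\hat\Sigma\preceq\varepsilon\Sigma$,
$$\Sigma^{1/2}(D+\eta\hat\Sigma)^{-1}\Sigma^{1/2}\succeq\frac{I+(K-1)\Pi}{1+(K+2)\varepsilon}$$
for a rank-$r$ projection $\Pi$ determined by $D$ and $\Sigma$.

Apply Lemma 1, with ratio $c'$, to the ranges of these $e^{o(n)}$ projections. By (23), whp the $r$th eigenvalue exceeds $\zeta$ for all such $D$ simultaneously. Hence $\tilde r\ge r$ whp. ∎
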